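# A graphical count of the conditional independences in a chain graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper determines how much the number of conditional independences represented in a chain graph, under the moralization criterion, can depend on the directions of its edges. The conditioning sets which separate two given sets of vertices are shown to be the sign patterns of a convex polytope, and to be in one-to-one correspondence with certain graphically defined *free sets*. It follows that no chain graph represents more elementary triplets than its underlying undirected graph. The graphs attaining this bound are characterized through their complexes. The least possible number of elementary triplets is found exactly for every number of vertices and every connectivity of a non-complete underlying graph. Over $n$ vertices, the largest factor that can be lost by directing edges of such a graph is $2^{n-\Theta(\sqrt n)}$.

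*Keywords:* Chain graphs; Conditional independence; Elementary triplets; Separators; Free sets; Lopsided sets

## 1. Introduction

This paper is about the size of the independency model induced by a chain graph. Chain graphs are due to Lauritzen and Wermuth [11], and we read them by the moralization criterion of Frydenberg [8]. Volf and Studený [17] characterized the largest chain graphs and used them to list all chain graph models over at most five vertices. Each item of their catalog reports the number $M$ of represented elementary triplets $\langle a,b|Z\rangle$.

A regularity appears when the items are sorted by underlying graph: no item has a greater $M$ than the undirected one. Inclusion of models cannot explain this, since a complex creates independences as well as destroying them. We therefore ask how $M$ depends on the directions of the edges. Is the undirected graph always the best, which graphs tie with it, and how much can be lost?

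An answer needs a description of *all* sets $Z$ separating two given sets of vertices. Earlier work concentrated on finding and listing them. Acid and de Campos [1] found minimum separators in directed acyclic graphs. Tian, Paz and Pearl [15] showed for these graphs that a separator is minimal as soon as no single vertex can be dropped from it. Algorithms for chain graphs and ancestral graphs are in Refs. [9,16]. Sadeghi [14] gave rules, called ordered upward and downward stability, for adding a vertex to a separator or removing one. The closest quantitative result known to us is that of Feigenbaum et al. [6], who used paths with two edges to bound the probability of separation in a random directed acyclic graph. Our upper bound holds for every chain graph, and for uniformly random conditioning sets it improves their exponential rate to the best possible one.

Section 2 collects the basic concepts. Section 3 shows that separators are counted by *free sets* and that they are the sign patterns of a convex polytope. Section 4 contains the answers to the three questions above. Open problems are mentioned in Section 5.

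## 2. Basic concepts

### 2.1. Chain graphs

We follow the terminology of Ref. [17]. Graphs have a vertex set $V$ of size $n$. Two distinct vertices are either non-adjacent, or joined by a *line* $u - v$, or joined by one *arrow* $u\to v$. The subgraph of $G$ induced by $T\subseteq V$ is $G_T$. Throughout, $U$ denotes the *underlying graph* of $G$, in which all edges are turned into lines.

A *route* is a sequence of consecutively adjacent vertices, and a *path* is a route without repetitions. A route is *descending* if each step follows a line or the direction of an arrow. A vertex $u$ is an *ancestor* of $v$ if a descending route leads from $u$ to $v$; in particular, $v$ is its own ancestor. The set of ancestors of the vertices of $T$ is $\mathrm{an}(T)$.

The *components* of $G$ are the maximal sets connected by lines. The graph $G$ is a *chain graph* if its components can be ordered into a *chain* $C_1,\dots,C_r$ in which every arrow leads from an earlier component to a later one. A *parent* of a component $C$ is a vertex from which an arrow leads into $C$. A *complex* is an induced path
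$$u_1\to u_2-\cdots-u_{k-1}\leftarrow u_k,\qquad k\geqslant 3 .$$

We write $\mathrm{mor}(T)$ for the *moral graph* of $G_{\mathrm{an}(T)}$. It is the undirected graph over $\mathrm{an}(T)$ in which two vertices are joined iff they are adjacent in $G$ or are the ends of a complex in $G_{\mathrm{an}(T)}$. Equivalently, they are adjacent in $G$ or are parents of the same component contained in $\mathrm{an}(T)$. If $\mathrm{an}(T)\subseteq\mathrm{an}(T')$, then every edge of $\mathrm{mor}(T)$ is an edge of $\mathrm{mor}(T')$.

### 2.2. Separators

Let $G$ be a chain graph, let $X,Y\subseteq V$ be disjoint and non-empty, and put $R=V\setminus(X\cup Y)$. A set $Z\subseteq R$ is a *separator* of $X$ and $Y$ if every path from $X$ to $Y$ in $\mathrm{mor}(X\cup Y\cup Z)$ meets $Z$. This means that the triplet $\langle X,Y|Z\rangle$ is *represented* in $G$. The family of separators is denoted by $\mathscr S_G(X,Y)$. The number reported in the catalog is
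$$M(G)=\sum_{\{a,b\}}|\mathscr S_G(a,b)|,$$
where the sum runs over unordered pairs of distinct vertices.

Let $T\supseteq X\cup Y$. A component $C\subseteq\mathrm{an}(T)$ is *loose* for $T$ if it is disjoint from $X\cup Y$ and no arrow leads from $C$ into $\mathrm{an}(T)$. The union of the loose components is denoted by $\Lambda(T)$. The following lemma is close in content to the stability rules of Ref. [14].

**Lemma 2.1.** *Let $X\cup Y\subseteq T\subseteq V$.*

(i) *The sets $T$ and $X\cup Y\cup(T\cap\Lambda(T))$ have the same ancestors.*

(ii) *Every path from $X$ to $Y$ in $\mathrm{mor}(T)$ contains the vertices of such a path which avoids $\Lambda(T)$.*

**Proof.** (i) From any vertex of $\mathrm{an}(T)$ one can descend to a component $C\subseteq\mathrm{an}(T)$ from which no arrow leads into $\mathrm{an}(T)$. A descending route from $C$ to $T$ cannot leave $C$, so $C$ meets $T$. Moreover, $C$ either meets $X\cup Y$ or is loose.

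(ii) Take a shortest path from $X$ to $Y$ in $\mathrm{mor}(T)$ using only vertices of the given path. Suppose it visits a loose component $C$. Every neighbor in $\mathrm{mor}(T)$ of a vertex of $C$ lies in $C$ or is a parent of $C$. Hence the vertex before the first visit and the vertex after the last visit are distinct parents of $C$. They are adjacent in $\mathrm{mor}(T)$, so the path can be shortened, a contradiction. □

### 2.3. Shattered sets

Let $\mathscr F$ be a family of subsets of a finite set $R$. A set $S\subseteq R$ is *shattered* by $\mathscr F$ if every $B\subseteq S$ equals $Z\cap S$ for some $Z\in\mathscr F$. It is *strongly shattered* if there is $K\subseteq R\setminus S$ with $K\cup B\in\mathscr F$ for all $B\subseteq S$. Families for which the two notions coincide are called *lopsided* [12]. The next lemma is the classical shifting argument, see Refs. [7,13,3].

**Lemma 2.2.** *There is an injective mapping $\varphi$ from $\mathscr F$ to the subsets of $R$ such that $Z\subseteq\varphi(Z)$ and $R\setminus\varphi(Z)$ is shattered by $\mathscr F$ for all $Z\in\mathscr F$, and such that every strongly shattered set has the form $R\setminus\varphi(Z)$.*

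**Proof.** The *shift* at $v\in R$ replaces $Z\in\mathscr F$ by $Z\cup\{v\}$ whenever the latter set is not in $\mathscr F$. It maps $\mathscr F$ injectively onto a family $\mathscr F'$. For $v\notin Z$, one has $Z\in\mathscr F'$ iff both $Z$ and $Z\cup\{v\}$ are in $\mathscr F$, and $Z\cup\{v\}\in\mathscr F'$ iff at least one of them is. Three facts follow.

* $\mathscr F'$ is closed under adding $v$, and under adding any $w$ for which this was true of $\mathscr F$.
* A set $S$ shattered by $\mathscr F'$ is shattered by $\mathscr F$. For $v\notin S$ the intersections with $S$ are unchanged. For $v\in S$, use the members of $\mathscr F'$ not containing $v$.
* A set $S$ strongly shattered by $\mathscr F$ is strongly shattered by $\mathscr F'$. Keep $K$ if $v\in S$, and use $K\cup\{v\}$ otherwise.

Let $\varphi$ be the composition of the shifts at all elements of $R$. Its image is closed under supersets. Such a family shatters $S$ iff it strongly shatters $S$, and this happens iff it contains $R\setminus S$. □

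## 3. Structure of the family of separators

In this section the chain graph $G$ and the sets $X,Y$ are fixed.

### 3.1. Free sets

A family of separators need not be closed under subsets or under supersets. We replace it by a family of the same size which is closed under subsets.

**Definition 3.1.** A set $S\subseteq R$ is *free* for $X$ and $Y$ in $G$ if no path from $X$ to $Y$ in $\mathrm{mor}(X\cup Y\cup S)$ has all its vertices in $X\cup Y\cup S$.

In an undirected graph, $S$ is free iff $R\setminus S$ is a separator. In general this fails. For $a$ and $b$ in $a\to c\leftarrow b$, the empty set is both the only free set and the only separator.

**Theorem 3.1.** *A set $S\subseteq R$ is shattered by $\mathscr S_G(X,Y)$ iff it is strongly shattered, and this happens iff it is free. Consequently, there is a bijection from separators to free sets which assigns to each separator a set disjoint from it.*

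**Proof.** Put $T=X\cup Y\cup S$. Suppose that $S$ is free, put $K=\mathrm{an}(T)\setminus T$ and take $B\subseteq S$. A path in $\mathrm{mor}(X\cup Y\cup K\cup B)$ which avoids $K\cup B$ is a path in $\mathrm{mor}(T)$ with all vertices in $T$. It cannot lead from $X$ to $Y$. Thus $K\cup B$ is a separator. Hence $S$ is strongly shattered, and so also shattered.

Suppose that $S$ is not free. By Lemma 2.1(ii), some path from $X$ to $Y$ in $\mathrm{mor}(T)$ lies in $T\setminus\Lambda(T)$. Let $Z\subseteq R$ satisfy $Z\cap S=S\cap\Lambda(T)$. The path avoids $Z$, and by Lemma 2.1(i) it is a path in $\mathrm{mor}(X\cup Y\cup Z)$. So no such $Z$ is a separator, and $S$ is not shattered.

The bijection is $Z\mapsto R\setminus\varphi(Z)$ with $\varphi$ from Lemma 2.2. □

In particular, subsets of free sets are free.

### 3.2. Convexity

Theorem 3.1 says that separators form a lopsided family. Lawrence [12] introduced such families in his study of the orthants met by a convex set, and showed that not all of them arise in that way. Chalopin, Chepoi and Knauer [5] proved that convex geometries do. We prove the same for separators, with a description by linearly many inequalities.

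Fix a chain $C_1,\dots,C_r$ of $G$, and let $i(v)$ be the index of the component containing $v$. Form an undirected graph $H$ by adding to $U$ new vertices $h_1,\dots,h_r$, with $h_i$ joined to the parents of $C_i$. Introduce variables with values in $[0,1]$: $y_v$ for $v\in V$, $s_i$ for $i=1,\dots,r$, and $\pi_w$ for the vertices $w$ of $H$. Define *weights* by $\omega(v)=y_v+s_{i(v)}$ and $\omega(h_i)=s_i$, and impose the following conditions.

1. $y_v=s_{i(v)}=0$ for $v\in X\cup Y$.
2. $s_{i(u)}\leqslant s_{i(v)}$ for every arrow $u\to v$.
3. $\pi=0$ on $X$, $\pi=1$ on $Y$, and $\pi_{w'}\leqslant\pi_w+\omega(w')$ for every ordered pair $(w,w')$ of adjacent vertices of $H$.

Condition 3 is the usual description of a fractional vertex cut. Put $\varepsilon=1/(4n)$, and let $P\subseteq\mathbb R^R$ consist of the vectors
$$x_v=y_v-\varepsilon^{-i(v)}s_{i(v)}-\varepsilon,\qquad v\in R,$$
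obtained from the solutions. It is a convex polytope, possibly empty.

**Theorem 3.2.** *For $Z\subseteq R$ the following conditions are equivalent.*

(a) *$Z$ is a separator of $X$ and $Y$.*

(b) *Some $x\in P$ is positive on $Z$ and negative on $R\setminus Z$.*

(c) *Some $x\in P$ is non-negative on $Z$ and non-positive on $R\setminus Z$.*

**Proof.** Put $T=X\cup Y\cup Z$ and $A=\mathrm{an}(T)$. Clearly (b) implies (c).

Assume (a). Let $y$ be the indicator of $Z$. Put $s_i=0$ if $C_i\subseteq A$, and $s_i=1$ otherwise. Conditions 1 and 2 hold. The vertices of weight zero are those of $A\setminus Z$ and the $h_i$ with $C_i\subseteq A$; all others have weight at least one. Put $\pi=0$ on the vertices reachable from $X$ by a path of zero-weight vertices, and $\pi=1$ elsewhere. Deleting the vertices $h_i$ from such a path gives a path in $\mathrm{mor}(T)$ avoiding $Z$. Hence $\pi=1$ on $Y$, and Condition 3 holds. The resulting $x$ equals $1-\varepsilon$ on $Z$ and is at most $-\varepsilon$ elsewhere, which gives (b).

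Assume (c), and take a solution producing $x$. For $z\in Z$, the inequality $x_z\geqslant0$ gives $s_{i(z)}\leqslant\varepsilon^{i(z)}$. By Condition 1 the same holds for $z\in X\cup Y$. From every $C_i\subseteq A$ a descending route leads to some $z\in T$, and then $i(z)\geqslant i$. Condition 2 therefore yields
$$s_i\leqslant\varepsilon^{i}\leqslant\varepsilon\quad\text{whenever } C_i\subseteq A .$$
If moreover $C_i$ is not loose, then $s_i=0$ or an arrow leads from $C_i$ to some $C_j\subseteq A$ with $j>i$. In both cases $s_i\leqslant\varepsilon^{i+1}$.

Now let $v\in A\setminus(Z\cup\Lambda(T))$. Either $v\in X\cup Y$ and $y_v=0$, or $x_v\leqslant0$ and
$$y_v\leqslant\varepsilon^{-i(v)}s_{i(v)}+\varepsilon\leqslant2\varepsilon .$$
Thus $\omega(v)\leqslant3\varepsilon$.

Suppose that $Z$ is not a separator. By Lemma 2.1(ii), some path from $X$ to $Y$ in $\mathrm{mor}(T)$ avoids $Z\cup\Lambda(T)$. It has at most $n-1$ edges. Each is an edge of $H$ or can be replaced by two edges through some $h_i$ with $C_i\subseteq A$. Summing Condition 3 along the resulting route gives $1\leqslant4(n-1)\varepsilon$, a contradiction. □

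**Consequence 3.3.** *Let $Z$ and $Z'$ be separators of $X$ and $Y$. One can pass from $Z$ to $Z'$ through separators only, removing the vertices of $Z\setminus Z'$ and adding those of $Z'\setminus Z$ one at a time, and changing nothing else.*

**Proof.** Choose points for $Z$ and $Z'$ as in (b) and move along the segment between them. Each coordinate $v$ in the symmetric difference vanishes at exactly one time $t_v$. The other coordinates keep their signs. Change the vertices in the order of the times $t_v$, breaking ties arbitrarily. The set obtained just after changing $v$ satisfies (c) with the point reached at time $t_v$. □

This extends the minimality test of Ref. [15] to separators which are not nested. All intermediate sets lie between $Z\cap Z'$ and $Z\cup Z'$, so the statement remains true when some variables are hidden and others must be conditioned on. In particular, it holds for the valid adjustment sets in a directed acyclic graph. By Ref. [16], these are the separators in the proper back-door graph which avoid a certain forbidden set.

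**Example.** Consequence 3.3 fails for the alternative Markov property of Ref. [2]. There, a route connects given $Z$ iff its inner vertices lie in $Z$ exactly at their occurrences of the forms $\to v\leftarrow$, $\to v\,-$ and $-\,v\leftarrow$, see Ref. [10]. Take the path $a\to c\leftarrow d\to e-g-b$ with the additional arrow $c\to g$. Then $\{e\}$ and $\{c,e,g\}$ separate $a$ from $b$. However, the whole path connects given $\{c,e\}$, and $a\to c\to g-b$ connects given $\{e,g\}$.

## 4. Number of represented triplets

### 4.1. Preliminaries

Table 1 regroups the four-vertex part of the catalog in Ref. [17]. Underlying graphs with only one item are omitted.

Table 1. Item numbers, with the value of $M$ in parentheses

| Underlying graph | Undirected item | Other items |
|---|---|---|
| Three-vertex path and an isolated vertex | 3 (14) | 4 (14) |
| Star | 5 (6) | 6 (5), 7 (6) |
| Path | 10 (7) | 12 (7), 14 (3) |
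| Triangle with a pendant edge | 11 (4) | 13 (4), 15 (2) |
| Cycle | 16 (2) | 18 (2), 20 (2) |
| Complete graph less one edge | 17 (1) | 19 (1), 21 (1) |

The regularity cannot be proved by turning arrows into lines in an arbitrary order. The graph $d\to a\to c\leftarrow b$ has $M=7$, while the larger graph $d\to a-c\leftarrow b$ has $M=3$.

Nor does it follow from general laws of conditional independence. Consider the regular Gaussian distribution with unit variances and covariances
$$\sigma_{ab}=\sigma_{cd}=0,\qquad \sigma_{ac}=\sigma_{ad}=\sigma_{bc}=\tfrac12,\qquad\sigma_{bd}=-\tfrac12 .$$
Its elementary independences are $\langle a,b|\emptyset\rangle$, $\langle a,b|cd\rangle$, $\langle c,d|\emptyset\rangle$ and $\langle c,d|ab\rangle$. The pairs which are never independent form a four-cycle, and this graph represents only two elementary triplets.

### 4.2. The upper bound

**Theorem 4.1.** *For every chain graph $G$ and all disjoint non-empty $X,Y$ there is an injective mapping $\varphi:\mathscr S_G(X,Y)\to\mathscr S_U(X,Y)$ with $Z\subseteq\varphi(Z)$. In particular, $M(G)\leqslant M(U)$.*

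**Proof.** Every edge of $U_T$ is an edge of $\mathrm{mor}(T)$. Hence a set which is free in $G$ is free in $U$, and its complement in $R$ is a separator in $U$. Apply Lemma 2.2 and Theorem 3.1. □

**Definition 4.1.** A complex $(u_1,\dots,u_k)$ is *hereditary* if every vertex which has $u_2$ as an ancestor is adjacent to both $u_1$ and $u_k$.

Applied to $u_2$ itself, the condition forces $k=3$. All complexes of a transitive directed acyclic graph are hereditary. Items 6, 14 and 15 in Table 1 each have a complex which is not.

**Theorem 4.2.** *For a chain graph $G$ the following conditions are equivalent.*

(a) *$M(G)=M(U)$.*

(b) *Every complex in $G$ is hereditary.*

(c) *$|\mathscr S_G(X,Y)|=|\mathscr S_U(X,Y)|$ for all disjoint non-empty $X,Y$.*

**Proof.** Assume (a). Sets free in $G$ are free in $U$, so by Theorem 3.1 every pair of vertices has the same free sets in both graphs. Let $(u_1,\dots,u_k)$ be a complex and let $u_2$ be an ancestor of $w$. Both $u_1$ and $u_k$ precede $u_2$ in the chain, so they differ from $w$. They are adjacent in $\mathrm{mor}(\{u_1,u_k,w\})$. Thus $\{w\}$ is not free for them in $G$, and hence not in $U$. As they are non-adjacent in $U$, the vertex $w$ is adjacent to both. This proves (b).

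Assume (b). Let $S$ be non-free for $X$ and $Y$ in $G$, and put $T=X\cup Y\cup S$. Take a path from $X$ to $Y$ in $\mathrm{mor}(T)$ lying in $T$. Each of its edges which is not in $U$ joins the ends of a complex whose second vertex is an ancestor of some $w\in T$. By (b), this edge can be replaced by two edges of $U$ through $w$. We obtain a route from $X$ to $Y$ in $U_T$, so $S$ is not free in $U$. The free sets therefore coincide, and Theorem 3.1 gives (c).

Clearly (c) implies (a). □

**Consequence 4.3.** *Let $Z$ and $W$ be random subsets of $R$ containing each vertex independently, with probabilities $p$ and $\max\{p,1-p\}$ respectively. Then*
$$\Pr\,[Z\in\mathscr S_G(X,Y)]\leqslant\Pr\,[W\in\mathscr S_U(X,Y)] .$$

**Proof.** For $p\geqslant\frac12$, enlarging a set does not decrease its probability, so Theorem 4.1 applies. For $p<\frac12$, use the same argument for $R\setminus Z$, with Lemma 2.2 applied to the family of complements of separators. That family shatters the same sets as $\mathscr S_G(X,Y)$. □

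**Example.** Let $a,b$ be non-adjacent, and let every other pair be adjacent independently with a fixed probability $\rho\in(0,1)$. Let $Z$ be uniformly random and independent of the graph. When the edges are directed along a fixed order of the vertices, Ref. [6] bounds the probability that $Z$ separates $a$ from $b$ by $(1-\rho^2/2)^{n-2}$. Consequence 4.3 gives
$$O\big((1-\rho/2)^{n-2}\big),$$
however the random graph is made into a chain graph.

Indeed, put $q=1-\rho$ and $m=|R\setminus W|$. Given $W$, a union bound over the ways of dividing these $m$ vertices between $a$ and $b$ shows that $W$ is a separator in $U$ with probability at most
$$q^m\sum_{j=0}^m\binom mj q^{j(m-j)} .$$
The sum is at most $2\sum_{j\leqslant m/2}(mq^{m/2})^j$, which is bounded in $m$. The expectation of $q^m$ is $(1-\rho/2)^{n-2}$.

This order is attained in the setting of Ref. [6] when $b$ is the last vertex. Every $Z$ containing the parents of $b$ is then a separator, and this event has probability $(1-\rho/2)^{n-2}$.

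### 4.3. The lower bound

If $U$ is complete, then $M(G)=0$. Otherwise the *connectivity* of $U$ is the least number $k$ of vertices whose removal leaves a disconnected graph, so that $0\leqslant k\leqslant n-2$. Write $n-k-1$ as a sum of non-negative integers $\ell_0,\dots,\ell_k$ differing by at most one, and put
$$f(n,k)=\sum_{i=0}^k\ell_i\,2^{\ell_i-1}.$$

**Theorem 4.4.** *Let $0\leqslant k\leqslant n-2$. The minimum of $M(G)$ over the chain graphs with $n$ vertices whose underlying graph has connectivity $k$ is $f(n,k)$. It is attained by a directed acyclic graph.*

**Proof.** Partition $V$ into $W,L,L'$, where $|W|=k$, the *sides* $L,L'$ are non-empty, and no edge of $U$ joins the sides. Cut a chain of $G$ immediately before each component which meets $W$. This gives consecutive blocks $D_0,\dots,D_t$ of vertices, with $t\leqslant k$. The block $D_0$ avoids $W$ and may be empty. In every other block only the first component meets $W$. Put $I_i=D_i\setminus W$, $A_i=D_0\cup\dots\cup D_i$ and $A_{-1}=\emptyset$. Note that $\mathrm{an}(A_i)=A_i$. We claim:

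$(*)$ An edge of $\mathrm{mor}(A_i)$ joining the sides has both ends in $A_{i-1}$.

Indeed, its ends are parents of one component $C\subseteq A_i$. If $C$ avoided $W$, it would lie in one side and have no parent in the other. So $C$ is the first component of its block, and $(*)$ follows.

Let $j$ be the least index for which $A_j$ meets both sides. We may assume $A_{j-1}\cap L'=\emptyset$. Choose $a\in A_j\cap L$ and $b\in I_j\cap L'$. Put $v^*=b$ for $v\in L$, and $v^*=a$ for $v\in L'\setminus\{b\}$. The $n-k-1$ pairs $\{v,v^*\}$ are distinct.

Put $m_i=|I_i\setminus\{b\}|$. Take $v\in I_i\setminus\{b\}$ and put $T=I_i\cup\{v^*\}$. No edge of $\mathrm{mor}(T)$ with both ends in $T$ joins the sides:

* If $i\leqslant j$, this follows from $(*)$ for $A_j$, because $T\subseteq A_j$ and $A_{j-1}$ avoids $L'$.
* If $i>j$, it follows from $(*)$ for $A_i$, because $T\subseteq A_i$ and only one vertex of $T$ lies in $A_{i-1}$.

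Since $T$ avoids $W$, the set $T\setminus\{v,v^*\}$ is free for $v$ and $v^*$. It has at least $m_i-1$ elements. This is clear if $v^*\notin I_i$. If $v^*\in I_i$, then $I_i$ meets both sides and meets $A_j$, so $i=j$ and the size is $|I_j|-2=m_j-1$.

By Theorem 3.1, the pair $\{v,v^*\}$ has at least $2^{m_i-1}$ separators. Therefore
$$M(G)\geqslant\sum_{i=0}^t m_i2^{m_i-1},\qquad\text{where}\quad\sum_{i=0}^t m_i=n-k-1 .$$
Add zero terms to obtain $k+1$ summands. The increments of $m\mapsto m2^{m-1}$ increase, so the sum is least when the $m_i$ differ by at most one. Thus $M(G)\geqslant f(n,k)$.

For sharpness, arrange $n-1$ vertices in a sequence and draw an arrow from each to all later ones. Mark $k$ of them so that they divide the unmarked vertices into runs of lengths $\ell_0,\dots,\ell_k$. Add a vertex $a$ with an arrow to each marked vertex, and call the result $G_{n,k}$. Its underlying graph has connectivity $k$. Its only non-adjacent pairs are $\{a,v\}$ with $v$ unmarked.

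Let $S$ be free for such a pair. The set $S\cup\{v\}$ is complete, so it contains no neighbor of $a$ in $\mathrm{mor}(S\cup\{a,v\})$. Hence it contains no marked vertex. Nor can it meet two runs: a marked vertex between two of its elements would be an ancestor of the later one, and would have the earlier one and $a$ as parents. So $S$ lies in the run of $v$. Counting free sets gives $M(G_{n,k})\leqslant f(n,k)$. □

For $n=5$ and $k=0,1,2,3$ the minima are $32,5,2,1$. They are attained by items 97, 110, 156 and 171 of the five-vertex catalog.

To compare the two bounds, we need to know that $M(U)$ is small when the connectivity is large. Stronger results on vertex sampling are due to Censor-Hillel et al. [4]. The case needed here has a short proof, which borrows their device of joining sampled pieces by paths with at most two new vertices.

**Lemma 4.5.** *Let $U$ be non-complete with connectivity $k\geqslant8\sqrt n$, and let $T\subseteq V$ be uniformly random. Then $U_T$ is disconnected with probability at most $(n+1)\,0.78^{\sqrt n}$.*

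**Proof.** Write $T=T_1\cup T_2$, where all vertices enter $T_1$ and $T_2$ independently, with probabilities $\frac14$ and $\frac13$. All degrees are at least $k$. By the Chernoff bound, every vertex has more than $k/8$ neighbors in $T_1$, except with probability at most $ne^{-k/32}\leqslant n\,0.78^{\sqrt n}$. Fix a set $T_1$ with this property. Then $U_{T_1}$ has at most $8n/k\leqslant\sqrt n$ components.

Every component of $U_T$ meets $T_1$. So if $U_T$ is disconnected, then $T_1$ splits into two non-empty unions $B,B'$ of components of $U_{T_1}$ which are not connected to each other in $U_T$. There are at most $2^{\sqrt n}$ splits to consider.

Fix one, and choose $b\in B$ and $b'\in B'$. By Menger's theorem, there are $k$ internally disjoint paths from $b$ to $b'$. On each, let $u$ be the last vertex with a neighbor in $B$. Then $u\ne b'$, and the successor $w$ of $u$ has a neighbor in $B'$. If $\{u,w\}\setminus T_1\subseteq T_2$, then $B$ and $B'$ are connected in $U_T$. The $k$ sets $\{u,w\}\setminus T_1$ are disjoint, so these events are independent. Each has probability at least $\frac19$. It remains to observe that
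$$2^{\sqrt n}(8/9)^{8\sqrt n}\leqslant0.78^{\sqrt n}. \qquad\square$$

**Theorem 4.6.** *For $n\geqslant3$, the maximum over all chain graphs $G$ with $n$ vertices and a non-complete underlying graph satisfies*
$$2^{\,n-2\sqrt n-1}\;\leqslant\;\max_G\frac{M(U)}{M(G)}\;\leqslant\;n^3\,2^{\,n-\sqrt n/8}.$$

**Proof.** The largest of the numbers $\ell_i$ in $f(n,k)$ is $\ell=\lceil n/(k+1)\rceil-1\geqslant1$, and
$$2^{\ell-1}\leqslant f(n,k)\leqslant(n-k-1)\,2^{\ell-1}.$$

The underlying graph of $G_{n,k}$ has $M(U)=(n-k-1)2^{n-k-2}$, since a set separates $a$ from an unmarked vertex iff it contains all marked vertices. The ratio for $G_{n,k}$ is thus at least $2^{n-1-k-n/(k+1)}$. Taking $k=\lfloor\sqrt n\rfloor$ gives the first inequality.

Now let $G$ be arbitrary, with $U$ of connectivity $k$. If $k<8\sqrt n$, Theorem 4.4 gives
$$M(G)\geqslant2^{n/(k+1)-2}\geqslant2^{\sqrt n/8-3},$$
and the trivial bound $M(U)\leqslant\binom n2 2^{n-2}$ suffices.

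Let $k\geqslant8\sqrt n$. The number $M(U)$ counts the sets $T$ together with a pair of vertices in different components of $U_T$. By Lemma 4.5,
$$M(U)\leqslant\binom n2 2^n(n+1)\,0.78^{\sqrt n}\leqslant n^3\,2^{n-\sqrt n/8}.$$
Since $M(G)\geqslant1$ by Theorem 4.4, the proof is complete. □

## 5. Conclusions

Chain graphs describe many more models than undirected graphs, but on a fixed underlying graph they never describe a model with more independence statements (Theorem 4.1). Whether any statements are lost can be read from the complexes alone (Theorem 4.2). The loss can be exponential, and connectivity limits it sharply (Theorems 4.4 and 4.6). These results rest on the lopsided structure of the family of separators (Theorem 3.1), which also has a convex realization (Theorem 3.2).

Two questions remain. Theorem 4.6 leaves the coefficient of $\sqrt n$ between $\frac18$ and $2$. Theorem 4.4 minimizes $M$ for a given connectivity, and we do not know how to find the minimizing chain graph for a given underlying graph efficiently.
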